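# Beyond One Stored Gradient: The Memory Needed to Match Joint Training of Linear Predictors, and a Threshold at π

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning with backward knowledge transfer aims to approach joint training while keeping only a few vectors for each old task. We study how many are needed for two tasks and a high-dimensional linear predictor with a smooth convex loss, inputs of norm at most $1$, and weights of norm at most $R$. The learner may store any bit string about the old task, and must then minimize the joint training loss to expected error $\epsilon$. The answer is governed by the complex singularities of the loss. If the loss is not analytic on $(-R,R)$, no memory improves on the exponent of a replay buffer of $\epsilon^{-2}$ examples. If it is analytic on $[-R,R]$, a polynomially smaller memory suffices. For the logistic loss there is a sharp threshold: the memory is that of $\epsilon^{-1+o(1)}$ vectors if and only if $R\le\pi$. Above the threshold we bracket the exponent between two explicit curves. They agree to first order as $R\downarrow\pi$, and both are $2-\Theta(1/R)$ as $R\to\infty$. The logistic lower bound holds even if the two task gradients are almost parallel after a fixed number of training steps on the old task.

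## 1 Introduction

A continual learner meets its tasks one at a time, and it is usually judged against a model trained on all of them together. Freezing what was learnt for an old task prevents forgetting, but it also rules out backward knowledge transfer. Lin, Yang, Fan and Zhang [18] therefore proposed CUBER. It keeps a basis of the input subspace and one gradient for each old task, and it modifies the old model when the new gradient is positively correlated with the stored one.

Theorem 1 of [18] asserts that, for two convex tasks, such a correlation leads to the minimizer of the joint loss. Its proof shows that the joint loss decreases during a bounded number of small steps. This leaves open what it costs to reach the minimum: *How much must be kept about an old task in order to match joint training with a task that has not yet arrived?*

We study this question for a linear predictor in high dimension, with inputs in the unit ball, weights in the ball of radius $R$, and a smooth convex loss. For error $\epsilon$, about $\epsilon^{-1}$ vectors suffice for the squared loss, and about $\epsilon^{-2}$ replayed examples suffice for every loss. To our knowledge, it was not known where the logistic loss lies between these two.

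Our contributions are 1) a learner whose memory exponent is read off from a complex domain on which the loss is holomorphic, 2) lower bounds for all learners, which characterize exponents below $2$ and exponents at most $1$ except at the boundary of the relevant domain, and 3) a sharp threshold at $R=\pi$ for the logistic loss. The logistic lower bound survives the sufficient projection and positive correlation conditions of [18], evaluated after a fixed number of gradient steps. So in this setting those conditions do not let any method reach the joint minimum with a bounded number of vectors, even at $O(\log(1/\epsilon))$ bits per coordinate.

## 2 Related work

**Continual learning.** Orthogonal-projection methods store principal directions of the old inputs [20, 18]. Exactly optimal continual learning requires perfect memory in general [13], and in the PAC model memory must grow linearly with the number of tasks [4]. The recent paper [10] studies the information needed to preserve past learning in regression models. Our problem is also one of optimization with a single message, for which [1] gives lower bounds for quadratics. We fix the loss and ask how it determines the dependence on $\epsilon$.

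**Sketching a loss.** Quadratic losses can be summarized by $O(1/\epsilon)$ vectors [17]. The closest upper bound is due to Karnin and Liberty [11]. They use Taylor series to obtain coresets of size $O(\sqrt d/\epsilon)$ for analytic functions of the inner product, including the logistic loss on the unit ball. This does not improve on sampling when $d\ge\epsilon^{-2}$, which is our regime. Polynomial surrogates [9] store moment tensors of size superlinear in $d$.

The closest lower bound is due to Li, Wang and Woodruff [16]. They separate even integer powers from other powers in norm sketching, using the Fourier spectrum of a kernel on the cube, and we borrow that device. For relative error and unbounded weights, evaluating the logistic loss needs $\tilde\Omega(d/\epsilon^2)$ bits [7]. Our bounds concern optimization with bounded weights, and they show that the exponent is then below $2$ at every radius.

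**Techniques.** Reducing dimension by the second moments of gradients is the active subspace method [5]. We choose its weights by the optimal design argument of [12]. Our main estimate combines the numerical range bound for resolvents [19] with a pairing of singular values like the one used for entangling rates [8, 3]. Deducing regularity of a function from its kernels on spheres goes back to Schoenberg [21]; see [14] for Schatten classes.

## 3 When could a small memory replace the old task?

Let $\ell:\mathbb R\to\mathbb R$ be convex with an $H$-Lipschitz derivative, and let $\mathcal W=\{w\in\mathbb R^d:\|w\|\le R\}$. The old task is a dataset $x_1,\dots,x_N$ of any size in the unit ball, with binary labels absorbed into the signs of the inputs. Its loss is
$$\mathcal L_1(w)=\frac1N\sum_{i=1}^N\ell(\langle x_i,w\rangle).$$
The new task is any continuous convex function $\mathcal L_2$ on $\mathcal W$, and $\mathcal F=\mathcal L_1+\mathcal L_2$. Constants $c,C$ may depend on $\ell$, $R$ and other fixed parameters, but never on $d$, $N$ or $\epsilon$.

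**Definition 1 (Accurate learner).** A learner maps the old dataset to a string of $S$ bits, which includes any weights it keeps. From that string and $\mathcal L_2$ it outputs $w\in\mathcal W$. Both maps are measurable and may share randomness. The learner is *$\epsilon$-accurate* if $\mathbb E\mathcal F(w)\le\min_{\mathcal W}\mathcal F+\epsilon$ for every pair of tasks. Let $S(\epsilon,d)$ be the least $S$ for which such a learner exists.

**Definition 2 (Memory exponent).** The exponent $p^*(\ell,R)$ is the infimum of those $p\ge0$ for which $\limsup_{d\to\infty}S(\epsilon,d)/d=O(\epsilon^{-p})$ as $\epsilon\to0$.

Replay gives $p^*\le2$. To improve on it, define for $1\le p\le2$
$$h_+(p)=\sup_{0<t\le1}\frac{t^{p-1}-t}{1+t^p},\qquad \Omega_p=\{z\in\mathbb C:|z|\le1,\ |\operatorname{Im}z|\le h_+(p)\}.$$
As $p$ increases from $1$ to $2$, the set $\Omega_p$ shrinks from the unit disc to the segment $[-1,1]$.

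**Theorem 1.** *Let $1\le p\le2$. Suppose that $\ell$ agrees on $[-R,R]$ with a function holomorphic near $R\Omega_p$.*

*(1) For every old task and every $k\ge1$, there is a subspace $E$ of dimension at most $k$ with*
$$\sup_{w\in\mathcal W}\operatorname{dist}(\nabla\mathcal L_1(w),E)\le Ck^{-1/p}.$$

*(2) For $0<\epsilon<1/2$, we have $S(\epsilon,d)\le C\epsilon^{-p}(d+\epsilon^{-2})\log(1/\epsilon)$.*

Thus the gradients of the old task at all models, including those that a future task may call for, lie close to one small subspace. The proof is in Appendix A. The next result shows that analyticity is also necessary.

**Theorem 2.** *(1) If $\ell$ is real-analytic near $[-R,R]$, then $p^*<2$. If $\ell$ is not real-analytic on $(-R,R)$, then $p^*=2$.*

*(2) If the restriction of $\ell$ to $(-R,R)$ extends holomorphically to a neighborhood of the closed disc $|z|\le R$, then $p^*\le1$. If it does not extend holomorphically to the open disc $|z|<R$, then $p^*>1$.*

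In the lower bound, the old inputs have a few strong features and many weak ones, and the weak features are high-degree harmonics of the strong ones. The new task decides the weights on the strong features. The old loss can then be lowered along one combination of the weak features, which depends on the new task. To be ready for every new task, the learner must remember where the weak features lie in $\mathbb R^d$. The proof is in Appendix B.

The logistic loss has singularities at $\pm i\pi$. To quantify their effect, put
$$h_-(p)=\sup_{0<t<\pi/2}\frac{\log(\cos^pt+\sin^pt)}{pt},\qquad p_\pm(R)=\min\{p\in[1,2]:h_\pm(p)\le\pi/R\}.$$

**Theorem 3.** *Let $\ell(z)=\log(1+e^{-z})$.*

*(1) Fix $R,\delta>0$. For all sufficiently small $\epsilon$ and all $d\ge\epsilon^{-2}$,*
$$d\,\epsilon^{-p_-(R)+\delta}\le S(\epsilon,d)\le d\,\epsilon^{-p_+(R)-\delta}.$$

*(2) Fix also $T\ge0$ and $\epsilon_2<1$. For sufficiently small $\epsilon$, the lower bound holds even if accuracy is required only for pairs of tasks such that:*

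- *both tasks are logistic datasets;*
- *every new input lies in the span of the old inputs;*
- *$\nabla\mathcal L_1(w^1)$ and $\nabla\mathcal L_2(w^1)$ are nonzero and have cosine at least $\epsilon_2$, where $w^1$ is reached from the origin by $T$ gradient steps on $\mathcal L_1$ with step size $1$.*

*(3) We have $p^*=1$ for $R\le\pi$ and $1<p^*<2$ for $R>\pi$. If $R=\pi(1+\Delta)$ and $\Delta\downarrow0$, then*
$$p^*=1+(1+o(1))\frac{\Delta}{\log(1/\Delta)}.$$
*For all large $R$, $\ 2-12/R\le p^*\le2-9/R$.*

The last two conditions in part (2) give sufficient projection onto the untruncated input subspace and positive correlation, in the sense of [18]. The proof is in Appendix C.

## 4 Continual learning with a gradient subspace

We now describe the learner behind Theorem 1.

*Bases extraction.* For a finitely supported probability measure $\nu$ on $\mathcal W$, let
$$\Sigma_\nu=\mathbb E_{w\sim\nu}\,\nabla\mathcal L_1(w)\nabla\mathcal L_1(w)^\top .$$
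The learner chooses $\nu$ so that the gradients are as diverse as possible, and it keeps their leading directions.

*Describing the loss.* The old loss is nearly a function of the projection of $w$ onto these directions. That function is described by a subsample in $k$ coordinates, which costs less than the bases once $d\gg\epsilon^{-2}$.

> **Algorithm 1.** Let $K$ be the constant of Lemma 1 for $\psi(t)=\ell'(Rt)$.
> 1. Set $k=\lceil\epsilon^{-p}\rceil$ and $\lambda=K^2k^{-1-2/p}$.
> 2. Choose $\nu$ to maximize $\log\det(\lambda I+\Sigma_\nu)$.
> 3. Store the top $\min(k,d)$ eigenvectors of $\Sigma_\nu$, each to Euclidean precision $\epsilon/\sqrt k$. Let $E$ be their span.
> 4. Sample $\lceil\epsilon^{-2}\rceil$ old inputs with replacement, and store their coordinates in this basis to Euclidean precision $\epsilon$.
> 5. Given $\mathcal L_2$, reconstruct the projected inputs, and minimize their average loss plus $\mathcal L_2$ over $\mathcal W$.

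The algorithm is $O(\epsilon)$-accurate. CUBER instead extracts its bases from the inputs, and that choice cannot give the rate in Theorem 1(1).

**Proposition 1.** *For the logistic loss and every $R>0$, there is $c>0$ with the following property. For every $k$ there is a dataset such that the span of its top $k$ principal input directions and any one further vector has distance at least $ck^{-1/2}$ from some gradient $\nabla\mathcal L_1(w)$, $w\in\mathcal W$.*

For $R<\pi$, input bases can therefore need quadratically more vectors than gradient bases to approximate the gradients equally well. The proof is in Appendix D.

## 5 Examples

**Squared and squared hinge losses.** The loss $(1-z)^2$ has $p^*\le1$ at every radius. The loss $\max(0,1-z)^2$ has $p^*\le1$ for $R\le1$ and $p^*=2$ for every $R>1$.

**Logistic loss.** Evaluating $p_\pm$ numerically and rounding outwards gives the following bounds on $p^*$.

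| $R$ | $\le\pi$ | $2\pi$ | $4\pi$ | $10\pi$ |
|---|---|---|---|---|
| Lower bound for every learner | 1 | 1.18 | 1.42 | 1.70 |
| Algorithm 1 | 1 | 1.20 | 1.47 | 1.74 |
| Bound given by replay | 2 | 2 | 2 | 2 |

## 6 Conclusion

For norm-bounded linear predictors in high dimension, the memory needed to match joint training depends on how far the loss extends into the complex plane. Replay has the optimal exponent when the loss is not analytic on $(-R,R)$. For the logistic loss a smaller exponent is always attainable, and it leaves the value $1$ exactly at radius $\pi$.

**Impact and limitations.** The results suggest extracting bases from gradients at many models, rather than from inputs. We have not determined the exact logistic exponent for $R>\pi$. The analysis covers two tasks, one linear layer and training loss, and it requires the output to lie in $\mathcal W$. We count bits only: Algorithm 1 keeps projections of some examples, and we do not claim that its second step is efficient.

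# Appendix

## A Proof of Theorem 1

Write $\|A\|_p$ for the $\ell_p$ norm of the singular values of a matrix $A$, so that $\|A\|_2$ is the Frobenius norm.

**Lemma 1.** *Let $1\le p\le2$ and let $\psi$ be holomorphic near $\Omega_p$. There is $K=K(\psi,p)>0$ such that, for all real vectors $x_a,w_b$ of norm at most $1$, in any dimension, and every complex matrix $A$,*
$$\big\|\big(\psi(\langle x_a,w_b\rangle)A_{ab}\big)_{a,b}\big\|_p\le K\|A\|_p .$$

*Proof.* By padding with zeros, we may take $A$ square. Define $(\mathcal TA)_{ab}=\langle x_a,w_b\rangle A_{ab}$.

Suppose that $\|A\|_p=1$, and write $A=UDV^*$ with $U,V$ unitary and $D=\operatorname{diag}(\sigma_a)\succeq0$. Put $J=UD^{p-1}V^*$, where $D^0=I$. Then $\operatorname{tr}(J^*A)=1$, and $J$ has norm $1$ in the dual Schatten norm. We claim that $\zeta=\operatorname{tr}(J^*\mathcal TA)$ lies in $\Omega_p$.

For each coordinate $i$, let
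$$X_i=U^*\operatorname{diag}_a(x_{a,i})\,U,\qquad W_i=V^*\operatorname{diag}_b(w_{b,i})\,V.$$
These matrices are Hermitian, with $\sum_iX_i^2\preceq I$ and $\sum_iW_i^2\preceq I$. Moreover,
$$\zeta=\sum_i\operatorname{tr}(D^{p-1}X_iDW_i)=\sum_{a,b}\sigma_a^{p-1}\sigma_b\,c_{ab},\qquad c_{ab}=\sum_i(X_i)_{ab}(W_i)_{ba}.$$
We have $c_{ba}=\overline{c_{ab}}$, and $\sum_b|c_{ab}|\le1$ by Cauchy–Schwarz. Hence
$$\tfrac12\sum_{a,b}|c_{ab}|(\sigma_a^p+\sigma_b^p)\le1.$$
Now pair the terms $(a,b)$ and $(b,a)$. The rearrangement inequality and the definition of $h_+$ give, respectively,
$$|\zeta|\le\tfrac12\sum_{a,b}|c_{ab}|\,(\sigma_a^{p-1}\sigma_b+\sigma_b^{p-1}\sigma_a)\le1,$$
$$|\operatorname{Im}\zeta|\le\tfrac12\sum_{a,b}|c_{ab}|\,|\sigma_a^{p-1}\sigma_b-\sigma_b^{p-1}\sigma_a|\le h_+(p).$$
This proves the claim.

For $z\notin\Omega_p$, it follows that $\|(z-\mathcal T)A\|_p\ge|z-\zeta|\ge\operatorname{dist}(z,\Omega_p)$. So $(z-\mathcal T)^{-1}$ has norm at most $1/\operatorname{dist}(z,\Omega_p)$.

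Fix a contour around the convex set $\Omega_p$, close enough that $\psi$ is holomorphic on and inside it. By Cauchy's formula applied entrywise, the map in the lemma equals $\frac1{2\pi i}\oint\psi(z)(z-\mathcal T)^{-1}dz$. Its norm is bounded in terms of $\psi$ and the contour alone. ∎

**(1)** Let $\psi$ be the extension of $t\mapsto\ell'(Rt)$, and let $1/q=1/2+1/p$. If $\nu$ has weights $\nu_b$ at points $w_b$, then $\Sigma_\nu=(ZA)(ZA)^\top$, where
$$Z=N^{-1/2}[x_1,\dots,x_N],\qquad A_{ab}=\psi(\langle x_a,w_b/R\rangle)\sqrt{\nu_b/N}.$$
The matrix $(\sqrt{\nu_b/N})_{a,b}$ has rank one and norm $1$, so Lemma 1 gives $\|A\|_p\le K$. Also $\|Z\|_2\le1$. Hölder's inequality for singular values, which holds for all positive exponents, gives $\|ZA\|_q\le K$. With $\lambda=K^2k^{-2/q}$, the eigenvalues $\lambda_i$ of every $\Sigma_\nu$ therefore satisfy
$$\sum_i\min(1,\lambda_i/\lambda)\le\sum_i(\lambda_i/\lambda)^{q/2}\le k.\tag{1}$$

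The matrices $\Sigma_\nu$ form a compact convex set. Let $\Sigma$ maximize $\log\det(\lambda I+\Sigma)$ on it. For $g=\nabla\mathcal L_1(w)$, the derivative in the direction $gg^\top-\Sigma$ is nonpositive, so
$$g^\top(\lambda I+\Sigma)^{-1}g\le\sum_i\frac{\lambda_i}{\lambda+\lambda_i}\le k .$$
By (1), at most $k$ eigenvalues exceed $\lambda$. The span $E$ of the top $\min(k,d)$ eigenvectors thus satisfies
$$\operatorname{dist}(g,E)^2\le2\lambda k=2K^2k^{-2/p}.$$

**(2)** Let $P$ be the orthogonal projection onto $E$, and let $B=\max_{[-R,R]}|\ell'|$. There are three sources of error, each uniform over $\mathcal W$.

- *Projection.* Integrating the gradient from $Pw$ to $w$ gives $|\mathcal L_1(w)-\mathcal L_1(Pw)|\le\sqrt2KR\epsilon$. Here $\mathcal L_1(Pw)$ is the loss of the inputs $Px_i$ at $w$.
- *Sampling.* By symmetrization and contraction [15], replacing these inputs by $m$ random samples changes the loss by at most $4BR/\sqrt m$ in expected supremum norm.
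- *Rounding.* Each reconstructed input, after projection onto the unit ball, is within $3\epsilon$ of $Px_i$. This changes the loss by at most $3BR\epsilon$.

So Algorithm 1 is $O(\epsilon)$-accurate. Using nets of the unit ball, the bases take $O(kd\log(k/\epsilon))$ bits and the coordinates take $O(k\epsilon^{-2}\log(1/\epsilon))$ bits. Rescaling $\epsilon$ proves the bound. ∎

Sampling and rounding alone give $p^*\le2$ for every $\ell$.

## B Proof of Theorem 2

Put $\theta=2/p-1$. The substitution $t=e^{-2u/p}$ gives
$$h_+(p)=\sup_{u\ge0}\frac{\sinh\theta u}{\cosh u}.\tag{2}$$
As a function of $\theta\in[0,1]$, this is convex, zero at $0$, positive elsewhere, and equal to $1$ at $1$. So $h_+$ is strictly decreasing in $p$, and $h_+(p)\le\theta$. Both upper bounds of Theorem 2 now follow from Theorem 1.

### B.1 From harmonics to memory

Let $\xi$ be uniform on $\Xi$, which is either the unit sphere of $\mathbb R^r$ or the cube $\{\pm r^{-1/2}\}^r$. Let $Y_1,\dots,Y_n$ be a real orthonormal basis of the harmonics of degree $j\ge1$ on $\Xi$. On the cube these are the Walsh functions. Put $y=(Y_1,\dots,Y_n)/\sqrt n$. Then $\|y(\xi)\|=1$ and $\mathbb Eyy^\top=I/n$.

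Fix $a>0$ and $b\in\mathbb R$ with $a+|b|<R$. There is a number $s$ such that
$$\mathbb E_\xi\big[\ell'(b+a\langle\xi,\eta\rangle)\,y(\xi)\big]=s\,y(\eta)\quad\text{for all }\eta\in\Xi .$$
On the sphere this is the Funk–Hecke formula [2]. On the cube it holds because characters diagonalize convolutions.

**Lemma 2.** *There is $c=c(\ell,R,a,b)>0$ such that $S(\epsilon,d)\ge cnd$ whenever $d\ge8(n+r)$ and*
$$0<\epsilon\le c|s|\min(1,n|s|/r).$$

*Proof.* *The tasks.* Let $\tau=(a+|b|)/R$, $\varrho=R\sqrt{(1-\tau)/2}$ and $m=d-r-1$. Write $w=(u,v)\in\mathbb R^{r+1}\times\mathbb R^m$, and set
$$\bar\xi=\big(\sqrt{|b|/R},\ \sqrt{a/R}\,\xi\big),\qquad u_\eta=\big(\operatorname{sgn}(b)\sqrt{|b|R},\ \sqrt{aR}\,\eta\big).$$
Then $\|\bar\xi\|^2=\tau$, $\|u_\eta\|^2=\tau R^2$ and $\langle\bar\xi,u_\eta\rangle=b+a\langle\xi,\eta\rangle$.

For an isometry $V:\mathbb R^n\to\mathbb R^m$ and $0<\beta\le\sqrt{1-\tau}$, the old task has inputs $(\bar\xi,\beta Vy(\xi))$. Call its loss $L_V$.

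On the sphere this is a distribution rather than a dataset. The integrands form a bounded equicontinuous family in $\xi$, so one finite multiset of points $\xi$ approximates $L_V(w)$ within $\epsilon$ for all $V$ and $w$. An $\epsilon$-accurate learner run on that dataset is $3\epsilon$-accurate for $L_V$.

Let $L_0(u)=\mathbb E\ell(\langle\bar\xi,u\rangle)$ and $\Gamma(u)=\mathbb E[\ell'(\langle\bar\xi,u\rangle)y(\xi)]$. Convexity and smoothness give
$$0\le L_V(u,v)-L_0(u)-\beta\langle V\Gamma(u),v\rangle\le\frac{H\beta^2R^2}{2n}.\tag{3}$$
Bessel's inequality gives
$$\|\Gamma(u)-sy(\eta)\|\le H\|u-u_\eta\|/\sqrt n.\tag{4}$$

The new task is $L_\eta(u)=\frac12\|u-u_\eta\|^2-\langle\nabla L_0(u_\eta),u\rangle$. We use only that it does not depend on $V$, and that $F_0=L_0+L_\eta$ satisfies
$$F_0(u)\ge F_0(u_\eta)+\frac{c_0}r\|u-u_\eta\|^2\qquad(\|u\|\le R)\tag{5}$$
for a constant $c_0>0$.

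*An accurate output reveals $Vy(\eta)$.* The point $(u_\eta,-\operatorname{sgn}(s)\varrho Vy(\eta))$ lies in $\mathcal W$. So by (3),
$$\min\mathcal F\le F_0(u_\eta)-\beta|s|\varrho+\frac{H\beta^2R^2}{2n}.$$
For any $(u,v)\in\mathcal W$, combine (3), (4) and (5), and minimize over $\|u-u_\eta\|$. This gives
$$\mathcal F(u,v)\ge F_0(u_\eta)+\beta s\langle Vy(\eta),v\rangle-\frac{rH^2R^2\beta^2}{4c_0n}.$$
Subtracting, for a constant $C_1>0$,
$$\mathcal F(u,v)-\min\mathcal F\ge\beta|s|\big(\varrho+\operatorname{sgn}(s)\langle Vy(\eta),v\rangle\big)-C_1r\beta^2/n.$$
Take $\beta=\min\{\sqrt{1-\tau},\ \varrho n|s|/(4C_1r)\}$. For small $c$, the hypothesis gives $3\epsilon\le\beta|s|\varrho/4$. So for every $V$ and $\eta$, the learner's output satisfies
$$-\operatorname{sgn}(s)\,\mathbb E\langle Vy(\eta),v\rangle\ge\varrho/2.\tag{6}$$

*Counting bits.* Let $\eta$ be uniform on $\Xi$. Let $V=G(G^\top G)^{-1/2}$, where $G$ is an independent standard Gaussian $m\times n$ matrix. By rotation invariance, $V$ is independent of $G^\top G$ and $\mathbb E[G\mid V]=\kappa V$, where $\kappa$ is the expected mean singular value of $G$. Gordon's bound $\mathbb E\sigma_{\min}(G)\ge\sqrt m-\sqrt n$ [6] and $m\ge d/2\ge4n$ give $\kappa\ge\sqrt m/2$.

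Fix the learner's randomness. For each memory state $M$, define
$$\Theta_M=-\operatorname{sgn}(s)\,\mathbb E_\eta[v(M,\eta)y(\eta)^\top].$$
Bessel's inequality gives $\|\Theta_M\|_2\le R/\sqrt n$. The stored state depends on $G$ only through $V$. Average (6), and use the standard bound on the expected maximum of $2^S$ centered Gaussian variables:
$$\frac\varrho2\le\mathbb E\langle V,\Theta_M\rangle=\frac{\mathbb E\langle G,\Theta_M\rangle}\kappa\le\frac{2R}{\sqrt{mn}}\sqrt{2S\log2}.$$
Hence $S\ge cnd$. ∎

### B.2 Small memory forces analyticity

**(1)** Suppose that $p^*<2$, and fix $p$ with $\max(1,p^*)<p<2$. Fix $b\in(-R,R)$ and $0<a<R-|b|$, and let $f(t)=\ell'(b+at)$.

On the sphere of $\mathbb R^r$, write $n_j,s_j$ for the values of $n,s$ in degree $j$. Lemma 2 with $d\to\infty$ gives $|s_j|\min(1,n_j|s_j|/r)\le Cn_j^{-1/p}$. Since $p\ge1$, this implies
$$s_j^2\le Cr\,n_j^{-2/p}\tag{7}$$
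uniformly in $r$ and $j$. For $j=0$ the bound is trivial.

Let $Q_j$ be the Gegenbauer polynomial for this sphere, normalized by $Q_j(1)=1$. Then $\mathbb EQ_j(\xi_1)^2=1/n_j$, and $f=\sum_jn_js_jQ_j$ in $L^2$ of the law of $\xi_1$ [2].

Fix an integer $\Lambda\ge3$. For each $J$, take $r=\Lambda J$ and put $P_J=\sum_{j\le J}n_js_jQ_j$. We have
$$n_j\ge\binom{r+j-2}j\ge\binom{J+j}J\ge(1+j/J)^J.$$
So for large $J$, with $\theta=2/p-1$, the bound (7) yields
$$\mathbb E(f-P_J)(\xi_1)^2=\sum_{j>J}n_js_j^2\le Cr\sum_{j>J}(1+j/J)^{-\theta J}\le CJ\,2^{-\theta J}.$$
The density of $\xi_1$ is at least $\frac12(1-t^2)^{r/2}$. Choose $\delta>0$ with $(1-\delta^2)^{\Lambda/2}\ge2^{-\theta/2}$. Then $\|f-P_J\|_{L^2[-\delta,\delta]}\le Ce^{-cJ}$.

We use two classical facts about a polynomial of degree at most $m$. Its supremum on $[-\delta,\delta]$ is at most $(m+1)\delta^{-1/2}$ times its $L^2$ norm there. On the Bernstein ellipse of that interval with parameter $e^{c/2}$, it is at most $e^{cm/2}$ times this supremum. Applied to $P_{J+1}-P_J$, these facts give $c',\delta'>0$ with
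$$|P_{J+1}(z)-P_J(z)|\le Ce^{-c'J}\qquad(z\in\mathbb C,\ |z|\le\delta').\tag{8}$$
Thus $P_J$ converges near $0$ to a holomorphic extension of $f$, and $\ell$ is analytic at $b$. Since $b$ was arbitrary, part (1) follows.

**(2)** Suppose that $p^*\le1$, so that (7) holds for every $p\in(1,2)$. Take $b=0$, $a<R$ and $0<\rho<1$.

Laplace's formula [2] states that $Q_j(z)=\mathbb E(z+i\sqrt{1-z^2}\,\omega)^j$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{r-1}$. Comparison with Gaussian moments gives $(\mathbb E|\omega|^j)^{1/j}\le\sqrt{j/(r-1)}$. So if $\Lambda$ is large enough, then for $|z|\le\rho$ and $j\le J$,
$$|Q_j(z)|\le\Big(\rho+\sqrt{2J/(\Lambda J-1)}\Big)^j\le1.$$
Using (7) and $n_j\le2^{r+j}$, we obtain
$$\sup_{|z|\le\rho}|P_J(z)|\le C_p(J+1)\sqrt r\;2^{(\Lambda+1)J(1-1/p)}.$$
This holds for every $p\in(1,2)$, so the left side is at most $e^{o(J)}$.

Combine this with (8), obtained for $p=3/2$ and the same $\Lambda$. By Hadamard's three-circles theorem, $P_{J+1}-P_J$ is exponentially small on every disc $|z|\le\rho'$ with $\rho'<\rho$. So $P_J$ converges to a holomorphic function on $|z|<\rho$. By part (1) and the identity theorem, this function equals $f$ on $(-\rho,\rho)$. Letting $\rho\uparrow1$ and $a\uparrow R$ extends $\ell'$, and hence $\ell$, to $|z|<R$. ∎

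## C Proof of Theorem 3

Both $h_+$ and $h_-$ are lower semicontinuous and nonincreasing, with $h_\pm(1)=1$ and $h_\pm(2)=0$. So the minima defining $p_\pm$ exist. For $p<1$, the formula for $h_-$ gives $h_-(p)=\infty$.

**(1)** The loss is holomorphic on the strip $|\operatorname{Im}z|<\pi$, which contains $R\Omega_p$ whenever $p_+<p\le2$. Theorem 1 gives the upper bound.

For the lower bound, fix $0<p<p_-$. Since $h_-(p)>\pi/R$, there are $t\in(0,\pi/2)$ and $0<a<R$ with
$$\log(\cos^pt+\sin^pt)>p\pi t/a.\tag{9}$$
We apply Lemma 2 on the cube with $b=0$. Take $r$ and $j$ odd, with $j=\alpha r+O(1)$ and $\alpha=\sin^pt/(\cos^pt+\sin^pt)$. We use the classical identity
$$\ell'(z)+\frac12=\frac12\tanh\frac z2=\int_0^\infty\frac{\sin\omega z}{\sinh\pi\omega}\,d\omega .$$
The Walsh coefficients of degree $j$ of the function $\sigma\mapsto e^{ix(\sigma_1+\dots+\sigma_r)}$ on $\{\pm1\}^r$ equal $(i\sin x)^j\cos^{r-j}x$. Substituting $x=a\omega/r$, we get
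$$|s|=\frac ra\left|\int_0^\infty\frac{\sin^jx\,\cos^{r-j}x}{\sinh(\pi rx/a)}\,dx\right|.$$
The numerator is nonnegative on $[0,\pi]$ and changes sign under $x\mapsto x+\pi$. Under the same shift, the denominator grows by a factor of at least $e^{\pi^2r/a}$. So for large $r$, the integral is at least half of its part over $[0,\pi]$. Keeping only the interval $[t,t+1/r]$ gives
$$|s|\ge c\,\sin^jt\,\cos^{r-j}t\;e^{-\pi rt/a}.$$
Let $\operatorname{Ent}$ be the binary entropy in nats. Then $n=\binom rj=e^{r\operatorname{Ent}(\alpha)+O(\log r)}$, and the choice of $\alpha$ gives
$$\log(n|s|^p)\ge r\big[\log(\cos^pt+\sin^pt)-p\pi t/a\big]-O(\log r).$$
By (9), $|s|\ge n^{-1/p}$ for large $r$.

Lemma 2 therefore applies when $\epsilon\le(c/r)n^{-1/\bar p}$, where $\bar p=\min\{p,\ p/(2-p)\}$. Take the largest odd $r$ satisfying this. Then $n=\epsilon^{-\bar p+o(1)}$, so $8(n+r)\le\epsilon^{-2}\le d$ for small $\epsilon$. We conclude that $S(\epsilon,d)\ge d\,\epsilon^{-\bar p+o(1)}$. Finally, $\bar p\to p_-$ as $p\uparrow p_-$, because $p_-\ge1$.

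**(2)** Since $b=0$, the inputs above vanish in their first coordinate. Write $u=(z,u')$, so that $L_0$ and $\Gamma$ depend only on $u'$.

On the ball, the Hessian of $L_0$ in $u'$ lies between $\tau\ell''(R)I/r$ and $I/(4r)$, and $\nabla L_0(0)=0$. By the symmetries of the cube that fix $\eta$, the gradient of $L_0$ at $u'=\sqrt{aR}\,\eta$ equals $\gamma\eta$, with $0<\gamma\le R/(4r)$. For large $r$, the intermediate value theorem gives $\chi\in(0,1]$ with
$$\chi\,|\ell'(\chi\sqrt{aR})|=\gamma,\qquad\chi=O(1/r).$$

Let $L_c(z)=\mu\ell(z)+(1-\mu)\ell(-z)$. Here $\mu>1/2$ is a fixed rational number for which the minimizer $z^*=\log\frac\mu{1-\mu}$ is at most $\varrho$. Define two logistic datasets by
$$\mathcal L_1=\tfrac12\big(L_c(z)+L_V\big),\qquad \mathcal L_2=\tfrac12\big(L_c(z)+\ell(\chi\langle\eta,u'\rangle)\big).$$
Then $2\mathcal F=L_V+L_\eta$, where now $L_\eta=2L_c(z)+\ell(\chi\langle\eta,u'\rangle)$.

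The function $L_0+L_\eta$ is $(c/r)$-strongly convex on the ball and is stationary at $u_\eta=(z^*,\sqrt{aR}\,\eta)$. So (4) and (5) hold for this $u_\eta$. Also $\|u_\eta\|^2+\varrho^2\le R^2$, and $\mathcal L_2$ does not depend on $V$. The proof of Lemma 2 therefore applies with different constants.

It remains to check the last two conditions. Since $j>1$, averaging the inputs of $L_V$ against $\langle\xi,\eta\rangle$ gives a nonzero multiple of $(0,\eta,0)$. So all new inputs lie in the span of the old ones.

The inputs of $L_V$ have mean zero, so $\nabla L_V(0)=0$, and gradient descent on $\mathcal L_1$ stays on the $z$-axis. As $0<L_c''\le1/4$, after $T$ steps we have $|L_c'(z)|\ge(7/8)^T|L_c'(0)|>0$. At that point the two task gradients differ by a vector of norm $O(1/r)$. Their cosine thus tends to $1$ as $\epsilon\to0$.

**(3)** Part (1) gives $p_-\le p^*\le p_+$. For $R\le\pi$, both bounds equal $1$. For $R>\pi$, we have $p_->1$ because $h_-(1)>\pi/R$, and $p_+<2$ because $h_+(p)\le2/p-1$.

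Next let $p=1+x$ with $x\downarrow0$. Maximizing $t^x-t$ gives $h_+(p)\le x^{x/(1-x)}$. Taking $t=x$ gives $h_-(p)\ge x^x-O(x)$. Both expressions equal $1-(1+o(1))x\log(1/x)$. Comparing them with $\pi/R=1/(1+\Delta)$ gives the expansion at the threshold.

Finally let $p\uparrow2$. By (2) and $\sup_uu/\cosh u<0.67$, we eventually have $h_+(p)\le0.335(2-p)$. Taking $t=\pi/6$ gives
$$h_-(p)\ge\Big(\frac{3\operatorname{Ent}(1/4)}{2\pi}-o(1)\Big)(2-p),$$
which is eventually at least $0.268(2-p)$. Since $\pi/0.335>9$ and $\pi/0.268<12$, the bounds for large $R$ follow. ∎

## D Proof of Proposition 1

Let $\xi$ be uniform on $\{1/8,1/4,1/2\}$. Let $f=(f_1,f_2)$ consist of two orthonormal functions of $\xi$ that are orthogonal to $\xi$ itself. Then $\|f(\xi)\|^2\le3$. Let $e$ be uniform on $\{\pm e_1,\dots,\pm e_k\}$ and independent of $\xi$. The inputs are
$$x=\Big(\xi,\ \frac{f(\xi)}{4\sqrt k},\ \frac e2\Big)\in\mathbb R\times\mathbb R^2\times\mathbb R^k,$$
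and they have norm less than $1$.

The matrix $\mathbb Exx^\top$ is diagonal, with entries $1/(16k)$ on the middle plane and $1/(4k)$ on the last $k$ coordinates. So the top $k$ principal directions are orthogonal to the middle plane. After one vector is added, their span projects into a line in that plane.

At $w=(u,0,0)$, the middle component of the gradient is $\gamma(u)/(4\sqrt k)$, where $\gamma(u)=\mathbb E[\ell'(u\xi)f(\xi)]$. We claim that the vectors $\gamma(u)$ with $|u|\le R$ span the plane.

Suppose that $v$ is orthogonal to all of them. Since $\ell'$ has infinitely many nonzero Taylor coefficients at $0$, we get $\mathbb E[\xi^m\langle v,f(\xi)\rangle]=0$ for infinitely many $m$. The three values of $\xi$ are distinct and positive, so $\langle v,f\rangle$ vanishes identically. Hence $v=0$.

By compactness, every line through the origin has distance at least $c>0$ from some $\gamma(u)$, with $c$ independent of $k$. The corresponding gradient has distance at least $c/(4\sqrt k)$ from the span. ∎
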